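# Viscous constraints in chemical signaling: the cost of sending a bit through a stirred fluid

Claude

*Autonomous unpublished manuscript*

## Abstract

A chemical signal can be left to diffuse, or it can be carried by a flow that takes energy to maintain. For still fluid in three dimensions, Bryant and Machta obtained a cost of order $(r/\sigma)^2\,k_BT$ per bit between a sender and receiver of size $\sigma$ a distance $r$ apart. Here we ask how far stirring can lower this cost once viscous dissipation is included. We keep their linear Gaussian model, with a compactly supported sender and receiver, and optimize over incompressible flows that do not depend on the message. Our results hold for large $r/\sigma$ at fixed material constants.

For steady flows we determine the minimum cost, up to logarithmic factors, at every information rate up to $D/\sigma^2$, where $D$ is the diffusion constant. At the best rate it scales as $(r/\sigma)^{7/5}$. For a single bit with fixed error probability, the minimum over all time-dependent flows is $(r/\sigma)^{4/3}$, up to constant factors. In each case we give an explicit flow and a lower bound for every flow in the class.

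## I. Background

Communication inside a living system takes energy, and the amount depends on how far the message must travel. Thermodynamic bounds on channels often leave distance out of the model [1, 2], or assign a frictional cost per bit and per unit length [3].

Bryant and Machta [4] derived the dependence on distance from the physics of the medium. They compared the work needed to modulate a concentration with the information that survives thermal noise at a receiver. For diffusion in 3D their cost grows as $r^2$. At frequency $\omega$ it grows exponentially once $r$ exceeds $\sqrt{D/\omega}$. They noted that directed transport lies outside their analysis.

Cells can, however, move their own fluid. Drift is known to improve molecular channels [5, 6], but in those studies it comes free of charge. Berg and Purcell [7] did charge for the flow, and found stirring a poor way for a bacterium to collect more molecules. Flows have also been optimized at fixed viscous power for mixing [8] and cooling [9].

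Signaling poses a different optimization problem. The flow must preserve the time structure of the signal, and it changes the noise and the sender's work as well as the gain. We know of no earlier bound on the cost per bit that is optimized over flows.

## II. Overview of Work

We add a flow to the 3D diffusive channel of Ref. [4] and add its viscous dissipation to the cost. With distance measured in sender radii, the exponent 2 falls to $7/5$ for continuous signaling in a steady flow. It falls to $4/3$ for one bit in a time-dependent flow. Both exponents are optimal in this model. The exponential penalty for fast signals becomes a power law.

A rough calculation explains the exponents.

* **Steady flow.** A stream of speed $U$ takes power $U^2r$. It spreads a pulse to a width $w=\sqrt{r/U}$, so it supports a rate $R\approx U/w$. Nozzles of flux $\Phi$ at the two ends take power $\Phi^2$ and make the sender and receiver act as if their radii were $\Phi$. The cost per bit is then $r^2/\Phi^2+(\Phi^2+U^2r)/R$, whose minimum is of order $r^{7/5}$.
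* **One bit.** Carrying a parcel of radius $w$ across in its diffusion time $w^2$ costs $r^2/w$. Signaling within the parcel costs $w^2$. The sum has a minimum of order $r^{4/3}$.

Most of our effort goes into showing that thin jets, recirculation and chaotic streamlines do no better. We prove three restrictions:

1. Information per unit work is at most of order the squared probability that a distant molecule reaches the sender or receiver (Lemma 1).
2. A steady flow raises the $1/r$ transmission strength by at most a logarithm (Lemma 3).
3. The viscous power of a steady flow limits its bandwidth (Lemma 4).

Several tools come from earlier work. Section 4.3 uses a form of the variational principle for advection-diffusion [9, 10]. Working on slices where the flow is slow, and carrying a pulse in a ball of diffusive size, are ideas from regularity theory; see Ref. [11] and its references. The heat-kernel estimate in Sec. 7.5 is a version of bounds in Refs. [11, 12].

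## III. Energetic cost of sending information in a flow

### 3.1 Linearized dynamics

We measure length in units of $\sigma$, time in $\sigma^2/D$ and energy in $k_BT$. Fix a smooth radial probability density $g$ supported in the unit ball. The sender and receiver profiles are $g_I(x)=g(x)$ and $g_O(x)=g(x-re_1)$. Compact support excludes the direct contact that overlapping Gaussian tails would provide at very high frequency.

A *flow* is a smooth, divergence-free field $u(x,t)$ on $\mathbb R^3$ with compact spatial support, chosen independently of the message. In a fluid of viscosity $\eta$ it dissipates power $\mu E(t)$, where

$$
E(t)=\int|\nabla u|^2\,dx,\qquad \mu=\frac{\eta D\sigma}{k_BT}.
$$

We divide the excess density $\lambda$ and the injection rate $I$ by the square root of the background density. The model is then

$$
\partial_t\lambda+u\cdot\nabla\lambda=\nabla^2\lambda+g_I I(t)+\sqrt2\,\nabla\cdot\xi,
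\qquad O(t)=\int g_O\lambda\,dx, \tag{1}
$$

where $\xi$ is space-time white noise. The medium starts in equilibrium, with $\lambda$ a spatial white noise. Every incompressible flow preserves this state. The sender works at the mean rate $I\int g_I\langle\lambda\rangle\,dx$. For $u=0$ these are the dynamics, noise and dissipation of Ref. [4].

A *tracer* obeys $dX=u\,dt+\sqrt2\,d\beta$, with $\beta$ a Brownian motion. Let $P(y,t|x,s)$ be its transition density, and set

$$
h_{ab}(t,s)=\iint g_a(y)P(y,t|x,s)g_b(x)\,dx\,dy,\qquad s<t.
$$

Then $h_{OI}$ is the impulse response, $h_{OO}$ is the noise covariance, and $h_{II}$ is the kernel of the work.

### 3.2 Conventions

We fix $\mu>0$, take $r$ sufficiently large, and write $L=\ln r$. Constants $c,C$, and those implied by $\lesssim$, depend only on $g$ and $\mu$. Unmarked norms are $L^2$ norms. We use four standard facts.

**(a)** Tracers preserve Lebesgue measure. Read backward in time, they are tracers of the *reversed flow*, in which both $u$ and time change sign.

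**(b)** Nash's bound $P(y,t|x,s)\lesssim(t-s)^{-3/2}$ holds uniformly over flows [11, 13]. Hence $0\le h_{ab}\lesssim\min\{1,(t-s)^{-3/2}\}$.

**(c)** If $v$ vanishes at infinity, then $\|v\|_6\lesssim\|\nabla v\|$ and $\int|\nu v|\le\|\nu\|_{-1}\|\nabla v\|$. Here

$$
\|\nu\|_{-1}^2=\iint\frac{|\nu(x)||\nu(y)|}{4\pi|x-y|}\,dx\,dy
$$

is the Coulomb energy.

**(d)** Consider Brownian motion killed on leaving a ball of radius $2a$. At times comparable to $a^2$, its transition density between points of the concentric ball of radius $a$ is $\gtrsim a^{-3}$.

### 3.3 Continuous signaling in a steady flow

For a steady flow define

$$
Z_{ab}(\omega)=\int_0^\infty e^{-i\omega t}h_{ab}(t,0)\,dt,
\qquad
\kappa(\omega)=\frac{|Z_{OI}|^2}{\operatorname{Re}Z_{II}\,\operatorname{Re}Z_{OO}}.
$$

The gain, noise and dissipation kernel of Ref. [4] are $\chi^{OI}=Z_{OI}$, $S^O=2\operatorname{Re}Z_{OO}$ and $\mathcal D=\operatorname{Re}Z_{II}/2\pi$. For an input spectrum $S^I$, put $q=S^I\operatorname{Re}Z_{II}$. The sender's power and the Gaussian information rate [14] are

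$$
\dot W=\frac1{2\pi}\int q\,d\omega,
\qquad
\frac1{4\pi}\int\log_2\!\Big(1+\frac{\kappa q}{2}\Big)d\omega
\;\le\;\frac{\dot W\sup\kappa}{4\ln2}. \tag{2}
$$

Weak signals cost $4\ln2/\kappa(\omega)$ per bit, which is Eq. (2) of Ref. [4]. We keep the full logarithm because the flow must be paid for continuously. The total cost is

$$
\mathcal C_{\rm st}(r,R)=\inf\frac{\dot W+\mu E}{R},
$$

taken over steady flows and input spectra with information rate at least $R$.

Let $\rho_t$ be the density of a tracer started from $g_I$, and let $\phi=\int_0^\infty e^{-i\omega t}\rho_t\,dt$. Define $\tilde\rho_t$ and $\psi$ likewise from $g_O$ and the reversed flow. Then

$$
(i\omega+u\cdot\nabla-\nabla^2)\phi=g_I,\qquad
(i\omega-u\cdot\nabla-\nabla^2)\psi=g_O. \tag{3}
$$

Outside a compact set these are decaying solutions of the flow-free equation, so we may integrate by parts. Together with (b), this gives

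$$
\operatorname{Re}Z_{II}=\|\nabla\phi\|^2,\qquad
\operatorname{Re}Z_{OO}=\|\nabla\psi\|^2,\qquad
|Z_{ab}(\omega)|\le Z_{ab}(0)\lesssim1. \tag{4}
$$

We write $\phi_0$ for $\phi$ at $\omega=0$.

### 3.4 One bit in a time-dependent flow

The sender injects $+I(t)$ or $-I(t)$ during $[0,\tau]$. The receiver forms $\int fO\,dt$ for a weight $f$, and both $I$ and $f$ are bounded. This statistic has mean $\pm M$ and variance $\Sigma$. Together with the work $W$, they are

$$
M=\iint_{s<t}f(t)h_{OI}I(s),\qquad
\Sigma=2\iint_{s<t}f(t)h_{OO}f(s),\qquad
W=\iint_{s<t}I(t)h_{II}I(s). \tag{5}
$$

Opposite waveforms and linear statistics lose nothing, since the work is a positive quadratic form and the noise is Gaussian.

The bit is *delivered* if $M^2\ge\Sigma>0$, which gives an error probability below $0.16$. Any other fixed error probability in $(0,1/2)$ changes only constants. With $\mathcal E=\int_0^\tau E\,dt$, define

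$$
\mathcal C_1(r,\tau)=\inf\,(W+\mu\mathcal E)
$$

over all $u$, $I$ and $f$ that deliver the bit.

## IV. Application to a Steady Stream with Two Nozzles

### 4.1 Setup

Fix a rate $r^{-2}\le R\le1$ and set

$$
B=ALR,\qquad w=(r/B)^{1/3},\qquad U=Bw,\qquad \Phi^2=\min\{r\sqrt B,\,w\}.
$$

The large constant $A$ is chosen at the end of Sec. 4.2, and the constants before that point do not depend on it. The transit time is $r/U=w^2$. Both $\Phi$ and $r/w$ tend to infinity with $r$.

Write $x=(x_1,x_\perp)$ and $m=re_1/2$. Let $\zeta\ge0$ be a smooth cutoff equal to 1 on $[0,3]$ and to 0 beyond 4. With $a(s)=\sqrt{1+s^2}$, define

$$
N(x)=\frac{\Phi}{a(x_1)^2}\,\zeta\Big(\frac{|x_\perp|}{a(x_1)}\Big)\,\zeta\Big(\frac{|x_1|}{\Phi}\Big),
$$

$$
V(x)=U\zeta\Big(\frac{|x-m|}{r}\Big)+N(x)+N(x-re_1),
\qquad
u=\nabla\times\big(\tfrac12V\,e_1\times x\big). \tag{6}
$$

Wherever $V$ depends only on $x_1$, we have $u=(V,-\tfrac12V'x_\perp)$.

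The first term of $V$ produces the stream. Its velocity is $Ue_1$ for $|x-m|\le3r$, and its gradient is $O(U/r)$ on a volume $O(r^3)$.

The other two terms produce the nozzles, whose combined velocity we call $u_N$. At distance $d$ from its center, a nozzle has speed $\lesssim\Phi(1+d)^{-2}$ and gradient $\lesssim\Phi(1+d)^{-3}$. It vanishes for $d\ge C\Phi$. Therefore

$$
E\lesssim U^2r+\Phi^2,\qquad \|u_N\|_{6/5}\lesssim\Phi^{3/2}\le w. \tag{7}
$$

Reflection in the plane $x_1=r/2$ reverses the flow and exchanges sender and receiver. So $Z_{OO}=Z_{II}$, and $\tilde\rho_t$ is the mirror image of $\rho_t$.

### 4.2 Calculating Transmission Strength

Start a tracer from $g_I$. By (c), (4) and (7), the expected total distance the nozzles move it is

$$
\int|u_N|\phi_0\le\|u_N\|_{6/5}\|\phi_0\|_6\lesssim w.
$$

Its Brownian displacement up to time $w^2$ is also of order $w$. Hence there is a constant $C_1\ge2$ such that, with probability at least $1/2$,

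$$
|X_t-Ute_1|\le C_1w\qquad\text{for all }t\le w^2/4.
$$

Here $w\ll r$ ensures that the tracer stays where the stream is uniform.

From time $w^2/4$ to time $w^2/2+1/B$, the ball of radius $2C_1w$ about $Ute_1$ misses both nozzles. Inside it the tracer is Brownian in the moving frame. Since $U/B=w$ and $1/B\ll w^2$, fact (d) gives

$$
\rho_t(x)\gtrsim w^{-3}\qquad\text{for }|x-m|\le w,\quad 0\le t-w^2/2\le1/B.
$$

The same holds for $\tilde\rho_t$. Since $h_{OI}(2t,0)=\int\rho_t\tilde\rho_t$, we obtain $h_{OI}(t,0)\gtrsim w^{-3}=B/r$ on $[w^2,w^2+2/B]$.

Now use the Fejér kernel

$$
J(t)=\frac1B\int_{-B}^B\Big(1-\frac{|\omega|}B\Big)e^{-i\omega t}d\omega=\Big(\frac{\sin(Bt/2)}{Bt/2}\Big)^2.
$$

Both $J$ and $h_{OI}$ are nonnegative, so

$$
\frac1B\int_{-B}^B|Z_{OI}|\,d\omega\ \ge\ \int_0^\infty h_{OI}(t,0)J(t-w^2)\,dt\ \gtrsim\ \frac1r.
$$

Lemma 3 and (4) give $|Z_{OI}|\lesssim L/r$ at every frequency. It follows that

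$$
|Z_{OI}(\omega)|\gtrsim 1/r \tag{8}
$$

on a symmetric set of measure at least $cB/L=cAR$. Choose $A$ so that this set contains a symmetric subset $\Omega$ of measure $4\pi R$.

### 4.3 Calculating Dissipation and Noise

Suppose $\Theta\ge0$ is smooth and compactly supported, and write $u\cdot\nabla\Theta=g_I-\nu$. By (3),

$$
\int\phi_0\,u\cdot\nabla\Theta=\int\nabla\Theta\cdot\nabla\phi_0-\int\Theta g_I\le\|\nabla\Theta\|\,\|\nabla\phi_0\|.
$$

Since $Z_{II}(0)=\int g_I\phi_0=\|\nabla\phi_0\|^2$, fact (c) yields

$$
Z_{II}(0)^{1/2}\le\|\nabla\Theta\|+\|\nu\|_{-1}. \tag{9}
$$

We take $\Theta$ to be the plume that the flow would produce without diffusion, cut off at distance of order $\Phi$.

In the region $|x_1|\le2\Phi$, $|x_\perp|\le3a$, we have $V=U+\Phi/a^2$. Put $b(x_1)=\sqrt{V(0)/V(x_1)}$. Then $1\le b\le a$ and $|b'|\le b|a'|/a\le1$. The coordinate $y=x_\perp/b(x_1)$ is constant on streamlines, so $u\cdot\nabla=V\partial_{x_1}$ at fixed $y$. Define

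$$
\Theta=\zeta\Big(\frac{2|x_1|}{\Phi}\Big)\int_{-\infty}^{x_1}\frac{g(s,b(s)y)}{V(s)}\,ds.
$$

This function is supported in the tube $|x_\perp|\le b$, $-1\le x_1\le2\Phi$.

The integrand vanishes unless $|s|\le1$, where $V(s)\ge\Phi/2$. On the tube, $|\nabla y|\lesssim1/b$ and $b\lesssim\Phi$. Hence $|\nabla\Theta|\lesssim1/(\Phi b)$, which gives $\|\nabla\Theta\|^2\lesssim1/\Phi$.

The remainder $\nu$ comes only from differentiating the cutoff. Since $V(x_1)/V(s)\le2/b(x_1)^2$ for $|s|\le1$, we have $|\nu|\lesssim1/(\Phi b^2)$. A unit charge spread on a disk of radius at least 1 has potential $\lesssim1/(1+|z|)$ at axial distance $z$. Integrating over pairs of cross sections gives $\|\nu\|_{-1}^2\lesssim L/\Phi$.

By (4), (9) and the mirror symmetry, at every frequency

$$
\operatorname{Re}Z_{II}=\operatorname{Re}Z_{OO}\lesssim L/\Phi. \tag{10}
$$

### 4.4 Energetic Cost per Bit

Equations (8) and (10) give $\kappa\gtrsim\Phi^2/(rL)^2$ on $\Omega$. Take $q=2/\kappa$ on $\Omega$ and zero elsewhere. The information rate is then exactly $R$.

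Let $H=rB^{-1/2}+r^{5/3}B^{1/3}$. Our parameters satisfy $r^2/\Phi^2\le H$, and (7) gives $E\lesssim BH$. Thus

$$
\frac{\dot W+\mu E}{R}\lesssim L^2H+\frac BRH\lesssim L^{7/3}\big(rR^{-1/2}+r^{5/3}R^{1/3}\big). \tag{11}
$$

For $R\le r^{-2}$ we use still fluid. There $Z_{OI}$ is an average of $e^{-\sqrt{i\omega}\,d}/4\pi d$ over $|d-r|\le2$. Hence $\kappa\gtrsim r^{-2}$ for $|\omega|\le2\pi R$, and the same choice of $q$ costs $O(r^2)$ per bit.

## V. Results

Both theorems concern the model of Sec. III, with $\mu$ and $g$ fixed and $r$ sufficiently large.

**Theorem 1 (steady flows).** *Let*

$$
F(r,R)=\min\{r^2,\ rR^{-1/2}\}+r^{5/3}R^{1/3}.
$$

*For every rate $0<R\le1$,*

$$
\frac{F(r,R)}{(\ln r)^3}\ \lesssim\ \mathcal C_{\rm st}(r,R)\ \lesssim\ F(r,R)\,(\ln r)^3 .
$$

*The lower bound holds for all $R>0$ with $\ln(r+R)$ in place of $\ln r$. In particular, the least cost over all rates and all steady flows is $r^{7/5}$ up to a factor $O(\ln^3r)$, and the rate $R=r^{-4/5}$ achieves this.*

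**Theorem 2 (one bit, any flow).** *For every deadline $\tau\ge3$,*

$$
r^{4/3}+\frac{r^2}{\sqrt\tau\,(\ln r)^2}\ \lesssim\ \mathcal C_1(r,\tau)\ \lesssim\ r^{4/3}+\frac{r^2}{\sqrt\tau}.
$$

*For $\tau\ge r^{4/3}$ the cost is therefore $r^{4/3}$ up to constant factors.*

Section IV proved the upper bound in Theorem 1, and Sec. VII proves the rest. The resulting phase diagram has five regimes. The table omits logarithms.

| Task | Regime | Cost ($k_BT$/bit) | Strategy |
|---|---|---|---|
| Steady signaling | $R\le r^{-2}$ | $r^2$ | Still fluid |
| Steady signaling | $r^{-2}\le R\le r^{-4/5}$ | $rR^{-1/2}$ | Flow (6), with nozzle power dominant |
| Steady signaling | $r^{-4/5}\le R\le1$ | $r^{5/3}R^{1/3}$ | Flow (6), with stream power dominant |
| One bit | $\tau\ge r^{4/3}$ | $r^{4/3}$ | Parcel of radius about $r^{2/3}$ |
| One bit | $3\le\tau\le r^{4/3}$ | $r^2\tau^{-1/2}$ | Parcel of radius about $\sqrt\tau$ |

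Up to logarithms, the quadratic law of Ref. [4] survives all steady stirring at rates below one bit per diffusion time. Above that rate, the frequencies of a weak signal enter the still fluid's exclusion zone. There the optimal stirred channel first becomes *cheaper* per bit as it runs faster, because more bits share the power of the nozzles.

## VI. Outlook

Directed transport changes the scaling of the cost of a bit even when its friction is paid for. The lower bounds hold however the flow is driven, since any drive must supply the viscous loss. The upper bounds assume ideal forces distributed through the fluid, with a sender and receiver that do not obstruct it. Real motors would add losses of their own.

The analysis has other limits. It uses the linear Gaussian model, which describes a dense background of messengers. It does not cover counting of individual molecules, relays, or flows that depend on the message. We have not optimized the constants, so we claim no numerical saving for a particular cell.

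We have also not determined the cost of a long message in a time-dependent flow. Several bits might share one parcel and its drag, and neither theorem excludes a further saving of that kind.

## VII. Methods

The lemmas used here are stated and proved in the Appendix.

### 7.1 Capture probability

Let $K_I$ and $K_O$ be the closed unit balls about the sender and receiver. Start a tracer on the midplane $x_1=r/2$. Let $p$ be the supremum of its probability of reaching $K_I\cup K_O$ before the time interval ends. The supremum runs over starting points, starting times, and both the flow and its reversal. For steady signaling the interval is unbounded.

Choose a fixed smooth nonnegative cutoff equal to 1 on both balls. Take it supported in $K^+$, the union of the concentric balls of radius 2. Dynkin's formula for this cutoff, stopped on hitting $K_I\cup K_O$, gives

$$
p\lesssim\sup\int_s^\tau\!\!\int_{K^+}(1+|u(y,t)|)\,P(y,t|x,s)\,dy\,dt. \tag{12}
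$$

By (c), $\int_{K^+}|u|\lesssim\sqrt{E(t)}$. For steady flows, Lemma 3 therefore gives

$$
p\lesssim(1+\sqrt E)\,\frac{\ln[r(2+E)]}{r}. \tag{13}
$$

### 7.2 Steady signaling at low rates

Consider any steady design with rate at least $R$, and let $\mathcal C=(\dot W+\mu E)/R$. In proving the lower bound we may assume $\mathcal C\le F$.

Suppose $R\le r^{-4/5}$, so that the first term of $F$ dominates. Then $E\lesssim R\mathcal C\lesssim r^{3/5}$, and (13) gives $p\le1/2$. Lemma 1 now gives $\kappa\lesssim(1+E)L^2/r^2$. By (2),

$$
\mathcal C\,(1+R\mathcal C)\gtrsim r^2/L^2.
$$

It follows that $\mathcal C\gtrsim\min\{r^2/L^2,\ r/(L\sqrt R)\}\gtrsim F/L^2$.

### 7.3 Steady signaling at high rates

Suppose $R\ge r^{-4/5}$, so that the second term of $F$ dominates. Put $\Lambda=r+R$ and $L'=\ln\Lambda$. The assumption $\mathcal C\le F$ gives $\dot W\le2R\Lambda^2$ and $E\lesssim\Lambda^3$.

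For a new large constant $A$, set

$$
\delta=(r/R)^{1/3},\qquad U=\frac{R\delta}{AL'},\qquad B=\frac{2R}{AL'}.
$$

We have $(\Lambda/2)^{1/3}\le r/\delta\le\Lambda$, so $U\delta=r/(\delta AL')\ge1$ for large $r$. Consequently

$$
\delta+U\delta^2\le\frac{2r}{AL'},\qquad \frac U\delta+\frac1{\delta^2}\le B.
$$

Assume for contradiction that $C_0EL'\le U^2r$, with $C_0$ from Lemma 4. For $A$ large enough, that lemma gives $\kappa\le\Lambda^{-3}$ for $|\omega|\ge B$. By (2), these frequencies carry a rate of at most $R/\Lambda$.

For the remaining frequencies, pair the first equation in (3) with $g_I$ and use (c):

$$
\|g\|^2\lesssim(1+|\omega|+\sqrt E)\,\|\nabla\phi\|.
$$

The same holds for $\psi$. By (4), $\kappa\lesssim\Lambda^6$ for $|\omega|\le B$. Jensen's inequality then bounds the rate in this band by

$$
\frac B{2\pi}\log_2\Big(1+\frac{C\Lambda^6\dot W}{B}\Big)\le C'BL'=\frac{2C'R}{A}.
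$$

We used $\dot W/B\le AL'\Lambda^2\le\Lambda^3$, so $C'$ does not depend on $A$.

For large $A$ the total rate is below $R$, a contradiction. Hence

$$
\mathcal C\ge\frac{\mu E}{R}\gtrsim\frac{U^2r}{RL'}\gtrsim\frac{r^{5/3}R^{1/3}}{L'^3}.
$$

This completes the proof of Theorem 1. ∎

### 7.4 One bit: a moving parcel

Let $w^2=\min\{r^{4/3},\tau/3\}\ge1$. Let $z(t)$ rise smoothly from $0$ to $r$ during $[w^2,2w^2]$, with $|\dot z|\lesssim r/w^2$, and be constant at other times. Set

$$
u=\nabla\times\Big[\tfrac12\dot z\,\zeta\Big(\frac{|x-ze_1|}{w}\Big)\,e_1\times x\Big].
$$

This flow translates the ball of radius $3w$ about $ze_1$ rigidly. It has $E\lesssim\dot z^2w$, so $\mathcal E\lesssim r^2/w$.

Take $I=I_0$ on $[0,w^2]$ and $f=1$ on $[2w^2,3w^2]$, with both zero elsewhere. Fact (d), applied in the frame of the ball, gives $h_{OI}\gtrsim w^{-3}$ between these two intervals. Hence $M\gtrsim I_0w$.

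Fact (b) gives $\Sigma\lesssim w^2$ and $W\lesssim I_0^2w^2$. A sufficiently large constant $I_0$ therefore delivers the bit at total cost $O(w^2+r^2/w)$. This is the upper bound in Theorem 2.

### 7.5 One bit: arbitrary flows

Fact (b) implies $\|P(\cdot,s+t|x,s)\|_{6/5}\lesssim t^{-1/4}$. For any starting point and time, Hölder's inequality and (c) give

$$
\Big\langle\int_s^{s+t}|u(X_{t'},t')|\,dt'\Big\rangle
\lesssim\int_0^t\sqrt{E(s+t')}\,t'^{-1/4}dt'
\lesssim\sqrt{\mathcal E}\,t^{1/4}.
$$

We now use Khas'minskii's lemma [15]. Let $Q$ be the integral of a nonnegative function along a Markov process over a time interval. If the expected remaining part of $Q$ is at most $q_0$ from every state and time, then $\langle e^{Q/2q_0}\rangle\le2$. Adding the Brownian displacement, we obtain

$$
\Pr\big(|X_{s+t}-X_s|\ge r/6\big)\lesssim\exp\Big(-\frac{cr}{\sqrt t+\sqrt{\mathcal E}\,t^{1/4}}\Big). \tag{14}
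$$

The same bound holds for the reversed flow.

Suppose $\mathcal E\le r^2/w$ for some $1\le w\le r$. For $t\le w^2$, the denominator in (14) is at most $2r(t/w^2)^{1/4}$.

Let $|x-y|\ge r/3$, and split the transition from $x$ to $y$ at half time. The intermediate point lies at least $r/6$ from one endpoint. Apply (14) to that half and (b) to the other half. This gives

$$
P(y,s+t|x,s)\lesssim t^{-3/2}\exp\big[-c(w^2/t)^{1/4}\big].
$$

For $t\ge w^2$ the same bound follows from (b) alone. Inserting it in (12) and using Cauchy–Schwarz in time, we find

$$
p\lesssim\Big(\frac1w+\frac{\sqrt{\mathcal E}}{w^2}\Big)\exp\big[-c'(w^2/\tau)^{1/4}\big]. \tag{15}
$$

By Lemma 1, delivering the bit requires $W\ge1/(32p^2)$ whenever $p\le1/2$. We apply (15) twice.

* Take $w=r^{2/3}$. Either $\mathcal E>r^{4/3}$, or $p\lesssim r^{-2/3}$ and so $W\gtrsim r^{4/3}$.
* If $\tau\le r^{4/3}$, take $w=A\sqrt\tau L^2$ with $A$ a large constant. Either $\mathcal E>r^2/w$, or $p\le Cr^{1-c'\sqrt A}\le1/r$ and so $W\gtrsim r^2$.

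For $\tau>r^{4/3}$ the first case already gives the full lower bound. This completes the proof of Theorem 2. ∎

## Appendix: Lemmas

### A.1 Work from capture probability

**Lemma 1.** *Let $p\le1/2$ be the capture probability of Sec. 7.1. For every $I$ and $f$,*

$$
M^2\le32\,p^2\,W\,\Sigma.
$$

*For a steady flow, $\kappa(\omega)\le64p^2$ at every frequency.*

**Proof.** Let $\mathbf E$ denote integration over tracer paths on $[0,\tau]$, with the starting point distributed by Lebesgue measure. Define

$$
S(t)=\int_0^tI(s)g_I(X_s)\,ds,\qquad Y(t)=\int_t^\tau f(s)g_O(X_s)\,ds.
$$

By (a) and (5),

$$
\mathbf E\,S(\tau)^2=2W,\qquad \mathbf E\,Y(0)^2=\Sigma,\qquad M=\mathbf E\int_0^\tau S(t)f(t)g_O(X_t)\,dt.
$$

A *crossing* is a time interval that begins in $K_I$, ends in $K_O$, and avoids both balls in between. A continuous path has finitely many crossings. Both $S$ and $Y$ are constant on each one. Let $S_k,Y_k$ be their values on the $k$th crossing, or zero if there is no such crossing.

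Before the first crossing, $S=0$ whenever the path is in $K_O$. After crossing $k$ and before the next, $S=S_k$ whenever the path is in $K_O$. Therefore

$$
|M|=\Big|\mathbf E\sum_kS_k(Y_k-Y_{k+1})\Big|
\le2\Big(\mathbf E\sum_kS_k^2\Big)^{1/2}\Big(\mathbf E\sum_kY_k^2\Big)^{1/2}. \tag{16}
$$

Let $\gamma_1<\gamma_2<\dots$ be the successive times at which the path first reaches the midplane after a new visit to $K_I$. These are stopping times. Put $\Gamma=\mathbf E\sum_jS(\gamma_j)^2$, summing over those that occur by time $\tau$.

After $\gamma_j$, the path avoids $K_I$ with conditional probability at least $1-p$. In that event $S(\tau)=S(\gamma_j)$, and these events are disjoint for different $j$. Thus $(1-p)\Gamma\le2W$.

Each crossing contains exactly one $\gamma_j$, after which the path must reach $K_O$. That has conditional probability at most $p$. Hence

$$
\mathbf E\sum_kS_k^2\le p\Gamma\le4pW.
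$$

Reversing time and exchanging the balls preserves the crossings, and gives $\mathbf E\sum_kY_k^2\le2p\Sigma$. Substitution in (16) proves the first claim.

For a steady flow and $\omega\ne0$, take $I=\cos\omega t$ and $f=\cos(\omega t+\arg Z_{OI})$. As $\tau\to\infty$,

$$
M/\tau\to\tfrac12|Z_{OI}|,\qquad W/\tau\to\tfrac12\operatorname{Re}Z_{II},\qquad \Sigma/\tau\to\operatorname{Re}Z_{OO}.
$$

This gives the second claim, which extends to $\omega=0$ by continuity. ∎

### A.2 Gradient energy from values in many layers

Tile space by a grid of cubes of side $\delta$. A *layer* is the set of cubes between two neighboring grid planes normal to a chosen axis.

**Lemma 2.** *Let a scalar or vector field $v$ vanish at infinity. Suppose its root mean square is at least $v_0$ on each of $n\ge2$ cubes lying in distinct layers. Then*

$$
\|\nabla v\|^2\gtrsim\frac{v_0^2\,n\delta}{\ln n}.
$$

**Proof.** Let $\nu$ place a uniform unit charge on each cube. Cubes in layers $j$ and $k$ have mutual Coulomb energy $\lesssim1/[\delta(1+|j-k|)]$. Hence $\|\nu\|_{-1}^2\lesssim n\ln n/\delta$.

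By Poincaré's inequality, the root mean square of $v$ on a cube $Q$ is at most

$$
\delta^{-3}\int_Q|v|+C\delta^{-1/2}\|\nabla v\|_{L^2(Q)}.
$$

Sum over the cubes, using (c) for the first term and Cauchy–Schwarz for the second. The result is $nv_0\lesssim(n\ln n/\delta)^{1/2}\|\nabla v\|$. ∎

### A.3 Transmission strength from viscous power

**Lemma 3.** *For a steady flow, let $G(y)=\int_0^\infty P(y,t|x,0)\,dt$. If $d=|x-y|\ge20$, then*

$$
G(y)\lesssim\frac{\ln[d(2+E)]}{d}.
$$

**Proof.** The function $G$ solves $(u\cdot\nabla-\nabla^2)G=\delta_x$. It diverges at $x$ and decays at infinity. Put $v_0=G(y)$ and $v=\min\{G,v_0\}$.

Test the equation against $v$. The advective term is $-\int G\,u\cdot\nabla v=-\int v\,u\cdot\nabla v=0$, so

$$
\|\nabla v\|^2=v_0.
$$

The component of $\{G>v_0/2\}$ containing $y$ is bounded. By the maximum principle it must contain $x$. Thus some path joins $x$ to $y$ with $G>v_0/2$ along it.

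Take a grid of side $\delta=1/(1+E)$ with its axis along $y-x$. The path meets every layer at axial distance between $d/2$ and $d$ from $x$. The number of these layers is comparable to $d/\delta$. Choose a point $z_0$ of the path in each.

The rescaled drift $\delta u(z_0+\delta z)$ has $L^6$ norm $\delta^{1/2}\|u\|_6\lesssim1$. We use the following Harnack inequality [16]. If a nonnegative function solves $\nabla^2G=\mathbf b\cdot\nabla G$ in a ball of radius 6 in $\mathbb R^3$, then $\sup G\le C\inf G$ on the concentric ball of radius 2. The constant depends only on a bound for $\|\mathbf b\|_6$.

It follows that $v\gtrsim v_0$ on the cube containing each $z_0$. Lemma 2 now gives $v_0\gtrsim v_0^2\,d/\ln(d/\delta)$, which is the claim. ∎

### A.4 Bandwidth from viscous power

**Lemma 4.** *There is a constant $C_0$ with the following property. Consider a steady flow and numbers $U>0$ and $0<\delta\le r/100$ such that $C_0E\ln(r/\delta)\le U^2r$. Put $\ell=\delta+U\delta^2$. Then*

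$$
\kappa(\omega)\lesssim\Big(\frac\ell r\Big)^2e^{-cr/\ell}
\qquad\text{whenever}\qquad|\omega|\ge\frac U\delta+\frac1{\delta^2}.
$$

In still fluid we may let $U\to0$, which recovers the lengthscale $\ell=|\omega|^{-1/2}$ of Ref. [4].

**Proof.** Use a grid of side $\delta$ with axis $e_1$. Between $r/2\delta$ and $r/\delta$ layers lie in $1\le x_1\le r-1$, where both sources in (3) vanish. Call such a layer *slow* if the root mean square of $u$ is at most $U$ on every one of its cubes. For large $C_0$, Lemma 2 shows that at least half of these layers are slow.

Let $Q$ be a cube in a slow layer. Choose a smooth bump $\vartheta$ supported in $Q$, with $\int\vartheta=1$, $|\vartheta|\lesssim\delta^{-3}$ and $|\nabla\vartheta|\lesssim\delta^{-4}$. Testing (3) against it gives

$$
|\omega|\,\Big|\int\vartheta\phi\Big|\lesssim(U+\delta^{-1})\,\delta^{-3/2}\|\nabla\phi\|_{L^2(Q)}.
$$

By the assumption on $\omega$, we get $|\int\vartheta\phi|\lesssim\delta^{-1/2}\|\nabla\phi\|_{L^2(Q)}$. The Sobolev–Poincaré inequality controls the deviation from this average. Hence

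$$
\|\phi\|_{L^2(Q)}\lesssim\delta\,\|\nabla\phi\|_{L^2(Q)},\qquad
\|\phi\|_{L^4(Q)}\lesssim\delta^{1/4}\|\nabla\phi\|_{L^2(Q)}. \tag{17}
$$

The same bounds hold for $\psi$. Also $\|u\|_{L^2(Q)}\le U\delta^{3/2}$.

Fix a slow layer $\mathcal S$. Let $\theta(x_1)$ be 0 to its left, 1 to its right, and linear across it. Testing the first equation in (3) against $\theta\bar\phi$ and taking the real part gives

$$
\int\theta|\nabla\phi|^2=\frac1\delta\int_{\mathcal S}\Big(\tfrac12u_1|\phi|^2-\operatorname{Re}\,\bar\phi\,\partial_1\phi\Big).
$$

Since $Z_{OI}=\int\theta(\phi g_O-\psi g_I)$, the two equations in (3) also give

$$
Z_{OI}=\frac1\delta\int_{\mathcal S}\big(u_1\phi\psi+\phi\,\partial_1\psi-\psi\,\partial_1\phi\big).
$$

Apply Hölder's inequality and (17) on each cube, and sum over the layer. With $K=C(1+U\delta)=C\ell/\delta\ge1$, we obtain

$$
\int_{\text{right of }\mathcal S}|\nabla\phi|^2\le K\int_{\mathcal S}|\nabla\phi|^2,
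\qquad
|Z_{OI}|\le K\,\|\nabla\phi\|_{L^2(\mathcal S)}\|\nabla\psi\|_{L^2(\mathcal S)}. \tag{18}
$$

Divide the slow layers into a left half and a right half, each containing $\gtrsim r/\delta$ layers. By the first inequality in (18), the integral of $|\nabla\phi|^2$ to the right of a plane is multiplied by at most $K/(K+1)$ as the plane crosses a slow layer. Beyond the left half, it is therefore at most $e^{-cr/\ell}\|\nabla\phi\|^2$.

Now sum the second inequality in (18) over the right half and use Cauchy–Schwarz:

$$
\frac r\delta\,|Z_{OI}|\lesssim\frac\ell\delta\,e^{-cr/2\ell}\,\|\nabla\phi\|\,\|\nabla\psi\|.
$$

Squaring and using (4) proves the lemma. ∎
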